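# Complexity Limits of Coordinate-Descent Learning by Networked Agents with Different Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast $N$ agents can minimize the average of their strongly convex risks when each gradient entry is observed independently with probability $p$. Let $\kappa$ be the condition number, and suppose that the curvature along each coordinate is at most a fixed, sufficiently large multiple of the strong-convexity constant. For $p\le1/\kappa$, a single agent then needs only $\widetilde O(1/p)$ iterations. We prove that a network whose risks have different minimizers cannot match this. If $N\ge3$, $\kappa/N$ is large and the dimension is polynomially large, every randomized strategy needs $\Omega\big(p^{-1}(\kappa/N)^{(N-2)/(4N-2)}\big)$ iterations, even with noiseless entries and unlimited communication. When $N\ge\ln\kappa$, this is $\Omega\big(p^{-1}(\kappa/N)^{1/4}\big)$. For $p\le(N\kappa)^{-1/2}$, we attain the latter bound up to logarithmic factors, using noiseless entries and exact averaging. Earlier guarantees have exponent $1/2$. For $p\le1/\kappa$, the polynomial loss disappears if the risks share a minimizer, if the agents miss the same entries, or if the risks are quadratic.

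## I. Introduction and Related Work

Consider $N$ agents that cooperate to find the minimizer $w^o\in\mathbb R^M$ of

$$J(w)\triangleq\frac1N\sum_{k=1}^NJ_k(w),\tag{1}$$

where only agent $k$ has access to the risk $J_k$. The risks are twice continuously differentiable and satisfy, for all $w$,

$$0<\nu I_M\le\nabla^2J_k(w)\le\delta I_M,\qquad \mathrm{diag}\{\nabla^2J_k(w)\}\le LI_M.\tag{2}$$

We write $\kappa\triangleq\delta/\nu$. The constant $L$ bounds the curvature along single coordinates. One can always take $L=\delta$, but the best value can be almost $M$ times smaller.

Wang, Zhang, Ying and Sayed [1] studied diffusion strategies in which gradient entries are missing at random. In adapt-then-combine form, their recursion is

$$\psi_{k,i}=w_{k,i-1}-\mu\,\Gamma_{k,i}\widehat{\nabla J}_k(w_{k,i-1}),\qquad w_{k,i}=\sum_{\ell}a_{\ell k}\psi_{\ell,i}.\tag{3}$$

Here $\widehat{\nabla J}_k$ is a gradient estimate and the $a_{\ell k}$ are combination weights. The *mask* $\Gamma_{k,i}$ is a diagonal matrix that erases each entry independently with probability $r$. We set $p\triangleq1-r$ and call $1/p$ iterations a *pass*, since an agent sees $M$ entries on average in that time.

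For risks with a common minimizer, and at equal small step-sizes, it is shown in [1, Sec. IV-A] that masking lengthens convergence by a factor of about $1/p$. The number of passes is therefore about the same as with full gradients. A single agent can do far better, because masking allows a larger step-size. If $L=O(\nu)$ and $p\le1/\kappa$, it needs only logarithmically many passes.

We ask how much of this saving is available to a network, by any strategy, when the minimizers differ and cooperation is necessary. In the regime of Corollary 1, the optimal number of passes is $(\kappa/N)^{1/4}$ up to logarithmic factors, whereas full gradients require order $\sqrt\kappa$. Thus partial gradients can reduce the total computation polynomially, but no strategy recovers the whole single-agent saving.

### A. Relation to Coordinate-Descent and Sparsified Methods

The dependence of randomized coordinate descent on $L$ is classical [2], [3]. Independent coordinate sampling across workers was analyzed in [4], with rates governed by $\delta$.

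The strongest guarantee for our model that we know of comes from the accelerated method ADIANA [5], whose compressed gradient differences can be formed from masked gradients. As analyzed by He, Huang and Yuan [6], it needs

$$\widetilde O\Big(\frac1p+\sqrt\kappa+\frac1p\sqrt{\frac\kappa N}\Big)\tag{4}$$

iterations. Reference [6] also gives a matching lower bound for linear-span methods. That bound does not restrict $L$, so it does not decide whether small coordinate-wise curvature helps. The methods of [7] do exploit finer smoothness information. However, they multiply the full gradient by a matrix before sparsifying it, which cannot be done when entries are missing.

Our strategy uses the anchored gradient estimate of [8], the three-point coupling of Katyusha [9], and the random anchor updates of [10]. It differs from [9], [10] in that the momentum variable receives only complete gradients. The masking noise then enters the analysis only through function values, where it is weighted by $L$.

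### B. Relation to Oracle Lower Bounds

Our hard risks are chains, as in [11] and, for distributed problems, [12]. Hiding the links of a chain by random directions and flat regions follows [13]. Concealing part of a function beneath a term that grows with the norm of the query is an idea from parallel optimization [14], [15].

These devices alone cannot give the result, because a single agent minimizes any function satisfying (2) with $L=O(\nu)$ in $\widetilde O(1)$ passes. We add a Gaussian form of secret sharing [16]. Each direction in the chain is the average of $N$ much longer vectors, one per agent. An entry of the direction stays almost unknown until nearly every agent has happened to observe that entry.

*Notation.* We use $\|\cdot\|$ for the Euclidean norm and $\mathrm{diag}\{X\}$ for the diagonal part of $X$. Matrix inequalities refer to the semidefinite order. The symbols $C,C_1,C_2,c_1,c_2$ denote positive absolute constants. The notation $\widetilde O$ hides powers of $\ln(2NM\kappa/\varepsilon)$, where $\varepsilon$ is the target accuracy.

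## II. Data Model and Assumptions

**Assumption 1 (Risks).** The risks satisfy (2). Their minimizers may differ. □

**Assumption 2 (Masks).** The diagonal entries of the matrices $\Gamma_{k,i}$ are independent across coordinates, agents and iterations. Each equals one with probability $p\in(0,1]$, and zero otherwise. □

**Assumption 3 (Strategies).** At iteration $i$, every agent $k$ selects a query point $\phi_{k,i}\in\mathbb R^M$ and observes $\Gamma_{k,i}$ and $\Gamma_{k,i}\nabla J_k(\phi_{k,i})$. The queries and the final estimate $\widehat w$ are arbitrary measurable functions of a random seed and of the earlier observations of all agents. □

There is no limit on memory, arithmetic or communication. A lower bound in this model therefore applies to every topology and combination policy, and in particular to (3). The observed entries are noiseless, which is a special case of the gradient-noise model in [1].

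For $0<\varepsilon<1$, let $T(\varepsilon)$ be the least number of iterations with which some strategy achieves

$$\|\widehat w-w^o\|\le\varepsilon\|w^o\|\tag{5}$$

with probability at least $1/2$, for all risks satisfying Assumption 1. The strategy may depend on $N,M,p,\nu,L,\delta$ and $\varepsilon$.

## III. Main Results: Lower and Upper Bounds

**Theorem 1 (Lower bound for all strategies).** *Let Assumptions 2 and 3 hold, and let*

$$N\ge3,\qquad L\ge80\nu,\qquad\kappa\ge C_1N,\qquad M\ge(\kappa/p)^{C_2}.$$

*For every strategy that uses at most*

$$c_1\max\Big\{\sqrt\kappa,\ \ \frac1p\Big(\frac\kappa N\Big)^{\frac{N-2}{4N-2}}\Big\}\tag{6}$$

*iterations, there are risks satisfying Assumption 1 on which $\|\widehat w-w^o\|>\|w^o\|/160$ with probability at least $9/10$. This remains true if the agents also observe the values $J_k(\phi_{k,i})$ and are told all masks in advance.*

*Proof:* See Appendix A. □

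The limiting exponent $1/4$ arises as follows. A chain of length $d$ needs links of stiffness $\nu d^2$. At a cost of $O(\nu)$ in coordinate-wise curvature, a link can be concealed until the query has correlation about $1/d$ with the preceding direction. Shares of squared length $Nd^2$ keep the correlation below that level for a constant fraction of a pass. The network therefore needs order $d$ passes on risks with $\kappa\approx Nd^4$.

The upper bound rests on the following standard observation.

**Lemma 1 (Cost of coordinate-wise noise).** *Let $f$ satisfy (2), and let $\xi$ have independent, zero-mean entries of finite variance. Then*

$$\mathbb Ef(w+\xi)\le f(w)+\frac L2\,\mathbb E\|\xi\|^2.$$

*Proof:* Add the entries of $\xi$ one at a time. In each step, the linear Taylor term has mean zero, and the remainder is at most $L/2$ times the squared entry. □

We now describe the strategy. Set

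$$\mu\triangleq\frac1{p\delta+\sqrt{2L\delta/N}},\qquad s\triangleq\min\Big\{\frac12,\sqrt{\frac{\mu\nu}2}\Big\},\qquad\rho\triangleq ps.\tag{7}$$

The agents hold three common vectors: an iterate $w$, an anchor $y$, and a momentum variable $z$. Agent $k$ also stores $\nabla J_k(y)$. To *collect* the gradients at a point means to query that point repeatedly until every agent has seen every entry.

Start from $w=y=z=0$ and collect the gradients at $0$. One step consists of

$$\phi=\frac{(1-\rho)w+(p-\rho)y+2\rho(1-s)z}{1+p-2\rho s},\tag{8a}$$

$$\psi_k=\phi-\mu\Big[\Gamma_k\big(\nabla J_k(\phi)-\nabla J_k(y)\big)+p\,\nabla J_k(y)\Big],\tag{8b}$$

$$w^+=\frac1N\sum_{k=1}^N\psi_k.\tag{8c}$$

The agents then toss a common, independent coin. With probability $1-p$, they keep $y^+=y$ and $z^+=z$. With probability $p$, they collect the gradients at $\phi$ and set

$$y^+=\phi,\qquad z^+=(1-s)z+s\phi-\frac s\nu\nabla J(\phi).\tag{8d}$$

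The strategy uses exact network averages. These take one combination step on a fully connected network, and can be obtained by flooding on any strongly connected network.

**Theorem 2 (Achievable rate).** *Under Assumptions 1–3, after $t$ steps of (8),*

$$\mathbb E\|z_t-w^o\|^2\le2\kappa(1-\rho)^t\|w^o\|^2.\tag{9}$$

*Counting also the iterations spent collecting gradients,*

$$T(\varepsilon)\le\frac Cp\Big[1+\sqrt{p\kappa}+\Big(\frac{L\delta}{N\nu^2}\Big)^{1/4}\Big]\ln(2NM)\,\ln\frac{2\kappa}\varepsilon.\tag{10}$$

*Proof:* See Appendix B. □

## IV. Implications and Useful Cases

### A. Optimal Computational Cost

**Corollary 1 (Fourth-root law).** *Let Assumptions 1–3 hold with*

$$L=80\nu,\qquad\ln\kappa\le N\le\kappa/C_1,\qquad p\le(N\kappa)^{-1/2},\qquad M\ge(\kappa/p)^{C_2}.$$

*For $\varepsilon\le1/160$, the optimal number of passes satisfies*

$$c_2\Big(\frac\kappa N\Big)^{1/4}\le p\,T(\varepsilon)\le C\Big(\frac\kappa N\Big)^{1/4}\ln(2NM)\,\ln\frac{2\kappa}\varepsilon.\tag{11}$$

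*Proof:* We have $N\ge\ln C_1\ge3$. The exponent in (6) equals $\frac14-\frac3{8N-4}$, which is at least $\frac14-\frac1{2N}$. Since $\kappa^{1/(2N)}\le\sqrt e$, the lower bound follows. The upper bound follows from (10), because $\sqrt{p\kappa}\le(\kappa/N)^{1/4}$. □

In this regime, strategy (8) improves on (4) by a factor $(\kappa/N)^{1/4}$, up to logarithms, and no further polynomial improvement is possible.

### B. Cases Without a Network Penalty

The construction behind Theorem 1 uses different minimizers, independent masks and non-quadratic risks. Each of the three is needed.

**Theorem 3 (Easy cases).** *Let Assumptions 1 and 3 hold. Accuracy (5) can be reached with probability at least $1/2$ in*

$$\widetilde O\Big(\kappa+\frac L{p\nu}\Big)$$

*iterations in each of the following cases:*

*a) Assumption 2 holds and the risks have a common minimizer.*

*b) Assumption 2 holds, except that all agents have the same mask at each iteration.*

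*c) Assumption 2 holds and the risks are quadratic, with arbitrary minimizers.*

*Proof:* See Appendix C. □

Parts a) and b) are ordinary randomized coordinate descent [2], [3]. Part c) shows that quadratics are not the hardest risks in this model, in contrast to the full-gradient setting [11].

The table lists passes, up to logarithmic factors, for $L=80\nu$, $N=\lceil\ln\kappa\rceil$, large $\kappa$, and $M$ as in Theorem 1.

| Setting | Passes |
|---|---|
| Full gradients ($p=1$), optimal | $\kappa^{1/2}$ |
| Independent masks, $p=1/\kappa$, guarantee (4) | $\kappa^{1/2}$ |
| Independent masks, $p=1/\kappa$, optimal | $\kappa^{1/4}$ |
| Any case of Theorem 3, $p=1/\kappa$ | $1$ |

### C. Small Networks and Other Parameter Ranges

Three agents already force a polynomial loss, since (6) gives $\Omega(\kappa^{1/10})$ passes for $N=3$. We do not determine the optimal exponent for fixed $N$, and we prove no such loss for $N=2$. When $L\gg\nu$ and the other conditions of Corollary 1 hold, our two bounds differ by $(L/\nu)^{1/4}$ in addition to logarithms. The upper bounds do not cover gradient noise, and they count gradient queries rather than communication rounds.

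## Appendix A: Proof of Theorem 1

### 1) A smoothed maximum

Let $U$ have the triangular density $4\max\{0,\frac12-|u-1|\}$. Then $\frac12\le U\le\frac32$ and $\mathbb EU=1$. For $A\ge0$ and $B>0$, define

$$h(A,B)\triangleq\mathbb E\max\{A,UB\}=B\,\chi(A/B),\qquad\chi(u)\triangleq\mathbb E\max\{u,U\}.$$

The function $h$ is twice continuously differentiable, and

$$A\le h(A,B)\le A+B,\qquad h(A,B)=B\ \text{ if }A\le B/2.\tag{12}$$

With $u=A/B$, its partial derivatives are $h_A=\mathrm{Prob}(U<u)$ and $h_B=\mathbb E[U\mathbf 1_{U>u}]$. Both lie in $[0,1]$. Moreover, $\chi''$ is the density of $U$, so $0\le\chi''\le2$ and $\chi''(u)=0$ for $u\ge3/2$.

Now let $A(x)=d^2(b^{\mathsf T}x-b_0)^2$ and $B(x)=1+\|x\|^2$. The Hessian of $h(A(x),B(x))$ is

$$2h_Ad^2bb^{\mathsf T}+2h_BI+\frac{\chi''(u)}B(\nabla A-u\nabla B)(\nabla A-u\nabla B)^{\mathsf T}.$$

We have $\nabla A\nabla A^{\mathsf T}=4d^2A\,bb^{\mathsf T}$ and $\nabla B\nabla B^{\mathsf T}\le4BI$. The last term is therefore at most $16ud^2bb^{\mathsf T}+16u^2I$, and it vanishes unless $u\le3/2$. Hence

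$$0\le\nabla_x^2\,h(A(x),B(x))\le26d^2bb^{\mathsf T}+38I.\tag{13}$$

### 2) The risks

Let $n\ge1$ be an integer, to be chosen in part 6, and let $d\triangleq64n$. To prove the second term in (6), we use

$$c\triangleq\tfrac12(8d)^{-2/N},\qquad\sigma^2\triangleq256Ncd^2\ge1,\qquad\tau\triangleq\lfloor c/p\rfloor+1.\tag{14}$$

To prove the first term, we use $\sigma=0$ and $\tau=1$. Parts 2–5 apply to both choices.

Split $w$ into blocks $w^{(1)},\dots,w^{(d)}\in\mathbb R^m$. If $M>dm$, the remaining coordinates appear only in the term $\frac\nu2\|w\|^2$ below and play no role.

For each $\ell$, draw $\zeta_\ell\triangleq(v_\ell,g_{1,\ell},\dots,g_{N,\ell})$. All these vectors have law $\mathcal N(0,I_m/m)$ and are independent of one another, the masks and the seed. The *share* of agent $k$ is

$$u_{k,\ell}\triangleq v_\ell+\sigma\Big(g_{k,\ell}-\frac1N\sum_{k'=1}^Ng_{k',\ell}\Big),\qquad\text{so that}\qquad\frac1N\sum_{k=1}^Nu_{k,\ell}=v_\ell.\tag{15}$$

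Define $e_{k,1}(w)\triangleq u_{k,1}^{\mathsf T}w^{(1)}-1$ and $B_1(w)\triangleq1+\|w^{(1)}\|^2$. For $\ell\ge2$, define

$$e_{k,\ell}(w)\triangleq u_{k,\ell}^{\mathsf T}w^{(\ell)}-v_{\ell-1}^{\mathsf T}w^{(\ell-1)},\qquad B_\ell(w)\triangleq1+\|w^{(\ell-1)}\|^2+\|w^{(\ell)}\|^2.$$

The risks are

$$J_k(w)\triangleq\frac\nu2\|w\|^2+\nu\sum_{\ell=1}^dh\big(d^2e_{k,\ell}(w)^2,\,B_\ell(w)\big).\tag{16}$$

We call the $\ell$-th summand *link* $\ell$.

Call an event *negligible* if its probability is at most $(Nd/p)^C/m$ for an absolute constant $C$. A union of polynomially many (in $Nd/p$) negligible events is negligible.

Let $\mathcal R$ be the event that, for all $k$ and $\ell$,

$$\big|\|v_\ell\|^2-1\big|\le\frac1{2d},\qquad\big|u_{k,\ell}^{\mathsf T}v_\ell-1\big|\le\frac1{2d},\qquad\|u_{k,\ell}\|^2\le\sigma^2+\frac32,\tag{17}$$

and that every entry of $v_\ell$ and $u_{k,\ell}$ has square at most $1/(52d^2)$.

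The complement of $\mathcal R$ is negligible. Indeed, $\|v_\ell\|^2$, $u_{k,\ell}^{\mathsf T}v_\ell$ and $\|u_{k,\ell}\|^2$ have means $1$, $1$ and at most $1+\sigma^2$. Their variances are at most $2(1+\sigma^2)^2/m$, so Chebyshev's inequality gives (17). Each entry has fourth moment at most $3(1+\sigma^2)^2/m^2$, so Markov's inequality and a union bound give the condition on the entries.

On $\mathcal R$, apply (13) to each link. The vector $b$ is $(-v_{\ell-1},u_{k,\ell})$, or $u_{k,1}$ for the first link, and $\|b\|^2\le\sigma^2+3$. Links of equal parity involve disjoint blocks. Therefore

$$\nu I\le\nabla^2J_k\le\nu\big[77+52d^2(\sigma^2+3)\big]I,\qquad\mathrm{diag}\{\nabla^2J_k\}\le78\nu I.\tag{18}$$

### 3) Location of the minimizer

Assume $\mathcal R$, and consider the point with blocks $(1-\ell/d)v_\ell$. Each block has norm at most one, so $B_\ell\le3$. By (17), $|e_{k,\ell}|\le2/d$ at this point. Thus (12) gives

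$$J(w^o)\le\nu(d/2+7d)\le8\nu d.$$

Let $x_0\triangleq1$ and $x_\ell\triangleq v_\ell^{\mathsf T}(w^o)^{(\ell)}$. By (15), the average of $e_{k,\ell}(w^o)$ over $k$ is $x_\ell-x_{\ell-1}$. Jensen's inequality and (12) give

$$J(w^o)\ge\frac\nu2\|w^o\|^2+\nu d^2\sum_{\ell=1}^d(x_\ell-x_{\ell-1})^2.$$

Comparing the two bounds and using the Cauchy–Schwarz inequality, we get $(x_\ell-1)^2\le8\ell/d$, and hence

$$\|w^o\|^2\le16d,\qquad x_\ell\ge\tfrac12\quad\text{for }\ell\le2n.\tag{19}$$

### 4) A truncated run

Fix a strategy. By adding idle queries, we may assume that it uses exactly $n\tau$ iterations. Divide them into $n$ *stages* of length $\tau$.

Let $J_k^{[j]}$ be the function obtained from (16) by replacing $h(\cdot,B_\ell)$ with $B_\ell$ in all links $\ell>j$. In the *truncated run*, the queries of stage $j$ are answered from $J_k^{[j]}$. This run uses the same masks and seed as the true run.

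In the truncated run, the queries of stage $j$ are independent of $\zeta_\ell$ for all $\ell>j$. Given such a query $\phi$, the variables $v_\ell^{\mathsf T}\phi^{(\ell)}$ and $u_{k,\ell}^{\mathsf T}\phi^{(\ell)}$ are centered Gaussians with variance at most $(1+\sigma^2)\|\phi^{(\ell)}\|^2/m$. Outside a negligible event, every query of every stage $j$ therefore satisfies

$$|v_\ell^{\mathsf T}\phi^{(\ell)}|\le\frac{\|\phi^{(\ell)}\|}{2d},\qquad|u_{k,\ell}^{\mathsf T}\phi^{(\ell)}|\le\frac{\|\phi^{(\ell)}\|}{2d}\qquad\text{for all }k\text{ and }\ell>j.\tag{20}$$

For the same reason, the output $\widehat w$ satisfies (20) for all $\ell>n$, outside a negligible event.

It remains to control $v_j$ during stage $j$, while its shares are being observed.

**Lemma 2 (One stage reveals little).** *Fix $j\le n$. Outside a negligible event, every query $\phi$ of stage $j$ of the truncated run satisfies*

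$$|v_j^{\mathsf T}\phi^{(j)}|\le\frac{\|\phi^{(j)}\|}{2d}.\tag{21}$$

*Proof:* Condition on the seed, all masks, and $\zeta_1,\dots,\zeta_{j-1}$. The vector $Z\triangleq\sqrt m\,\zeta_j$ is standard Gaussian in $\mathbb R^{(N+1)m}$. We identify linear functionals of $Z$ with vectors of this space, and write $[\,\cdot\,]_v$ for the $m$ coordinates that correspond to $v_j$.

Consider, for all $k$, the entries of $u_{k,j}$ that the masks of agent $k$ expose during the first $\tau-1$ iterations of the stage. These entries are linear functionals of $Z$. Let $P_0$ be the orthogonal projector onto their span, and reveal $P_0Z$.

Next, go through the $N\tau$ queries of the stage in chronological order. For a query $\phi$ by agent $k$, reveal the two numbers $u_{k,j}^{\mathsf T}\phi^{(j)}$ and $v_j^{\mathsf T}\phi^{(j)}$.

The function $J_k^{[j]}(w)$ involves $\zeta_j$ only through $u_{k,j}^{\mathsf T}w^{(j)}$. Once this inner product is known at a query, the function value is known, and the gradient is a known vector plus a known multiple of $u_{k,j}$ in block $j$. The revealed data therefore determine all answers in the first $\tau-1$ iterations. The answers in the last iteration do not affect any query of this stage. Hence each new functional is determined by the data revealed before it.

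Orthonormalize the new functionals successively against the range of $P_0$ and against one another, skipping dependent ones. By induction, given the data revealed so far, the component of $Z$ orthogonal to the revealed span is standard Gaussian on that orthogonal complement. Each new orthonormal coordinate of $Z$ is thus conditionally standard normal. If $P$ is the projector onto the final span, then

$$\mathbb E\|PZ-P_0Z\|^2\le2N\tau.\tag{22}$$

For every query of the stage, the functional $v_j^{\mathsf T}\phi^{(j)}$ belongs to the final span. Its value is therefore $[PZ]_v^{\mathsf T}\phi^{(j)}/\sqrt m$, which gives

$$|v_j^{\mathsf T}\phi^{(j)}|\le\frac{\|[P_0Z]_v\|+\|PZ-P_0Z\|}{\sqrt m}\,\|\phi^{(j)}\|.\tag{23}$$

By (22) and Markov's inequality, $\|PZ-P_0Z\|/\sqrt m\le1/(4d)$ outside a negligible event. If $\tau=1$, then $P_0=0$ and the proof is complete. Otherwise the parameters are those of (14), and we must bound $[P_0Z]_v$.

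The projector $P_0$ acts separately on the $m$ entry positions. At each position, $[P_0Z]_v$ is the conditional mean of the entry of $\sqrt m\,v_j$ given the exposed shares. Suppose that $S$ shares are exposed there, and let $\pi(S)$ be the variance of this conditional mean. Then $\pi(0)=0$ and $\pi(N)=1$.

For $0<S<N$, symmetry shows that the conditional mean is a multiple of the average of the exposed shares. After scaling by $\sqrt m$, this average is the unknown entry plus independent noise of variance $\sigma^2(1/S-1/N)$. Thus

$$\pi(S)=\frac1{1+\sigma^2(1/S-1/N)}\le\frac{NS}{\sigma^2(N-S)}\le\frac{2N}{\sigma^2}\cdot\frac S{N-S+1}.$$

Now average over the masks. The count $S$ is binomial with parameters $N$ and $c'\triangleq1-(1-p)^{\tau-1}\le c\le\frac12$. The identity $\binom NS\frac S{N-S+1}=\binom N{S-1}$ gives

$$\mathbb E\,\frac S{N-S+1}\le\frac{c'}{1-c'}\le2c.$$

By (14), it follows that

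$$\mathbb E\,\pi(S)\le c^N+\frac{4Nc}{\sigma^2}\le\frac1{64d^2}+\frac1{64d^2}=\frac1{32d^2}.$$

Under the joint law of the masks and $Z$, the $m$ entries of $[P_0Z]_v$ are independent and identically distributed. Their second moment is at most $1/(32d^2)$, and their fourth moment is at most $3$. By Chebyshev's inequality, $\|[P_0Z]_v\|^2/m\le1/(16d^2)$ outside a negligible event. Substituting into (23) proves (21). □

### 5) Failure of the strategy

Take $m=\lceil10(Nd/p)^C\rceil$ with $C$ large enough. With probability at least $9/10$, the event $\mathcal R$ holds together with (20) and (21) for all stages, and with (20) for the output. Assume that this is the case.

At any query $\phi$ of stage $j$, and for any $\ell>j$, relations (20) and (21) give

$$d^2e_{k,\ell}(\phi)^2\le\tfrac14\big(\|\phi^{(\ell-1)}\|+\|\phi^{(\ell)}\|\big)^2<\tfrac12B_\ell(\phi).$$

By (12), $J_k$ and $J_k^{[j]}$ agree in a neighborhood of $\phi$. By induction over the iterations, the true run coincides with the truncated run, and the two have the same output.

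For $n<\ell\le2n$, let $\Delta_\ell\triangleq\|\widehat w^{(\ell)}-(w^o)^{(\ell)}\|$. By (17), (19) and (20),

$$\frac12\le x_\ell\le\|v_\ell\|\Delta_\ell+\frac{\|w^o\|+\Delta_\ell}{2d}\le\Big(1+\frac1d\Big)\Delta_\ell+\frac2{\sqrt d}.$$

Since $d\ge64$, this forces $\Delta_\ell>1/5$. Consequently,

$$\|\widehat w-w^o\|^2>\frac n{25}=\frac d{1600}\ge\frac{\|w^o\|^2}{160^2}.$$

By averaging, there is a fixed realization of $(\zeta_1,\dots,\zeta_d)$ in $\mathcal R$ for which this happens with probability at least $9/10$ over the masks and the seed. The argument allowed the strategy to use function values and all the masks.

### 6) Choice of the chain length

Let $C_1\triangleq26880\cdot64^4$. For the parameters (14), the upper Hessian bound in (18) is at most

$$210\,\nu d^2\sigma^2\le26880\,\nu Nd^{4-2/N}.$$

Define $X\triangleq\big(\kappa/(26880N)\big)^{N/(4N-2)}$. The condition $\kappa\ge C_1N$ gives $X\ge64$. With $n=\lfloor X/64\rfloor$, we have $X/2\le d\le X$, so Assumption 1 holds on $\mathcal R$. Since $N\ge3$,

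$$n\tau\ge\frac{nc}p\ge\frac{d^{1-2/N}}{512\,p}\ge\frac{c_1}p\Big(\frac\kappa N\Big)^{\frac{N-2}{4N-2}}.$$

For $\sigma=0$ and $\tau=1$, the upper Hessian bound in (18) is at most $157\nu d^2$. We take $n=\lfloor\sqrt{\kappa/157}/64\rfloor$, which gives $n\tau\ge c_1\sqrt\kappa$.

In both cases $N,d\le\kappa$, so $dm\le(\kappa/p)^{C_2}$ for a suitable $C_2$. This proves the theorem. □

## Appendix B: Proof of Theorem 2

Let $F(\cdot)\triangleq J(\cdot)-J(w^o)$, and introduce the potential

$$V\triangleq F(w)+F(y)+\nu\|z-w^o\|^2.$$

We show that $\mathbb EV^+\le(1-\rho)V$, where expectations are conditioned on $(w,y,z)$. Write

$$g\triangleq\nabla J(\phi),\qquad z'\triangleq(1-s)z+s\phi,\qquad D\triangleq J(y)-J(\phi)-g^{\mathsf T}(y-\phi)\ge0.$$

Convexity, the definition of $D$, and strong convexity give, respectively,

$$\begin{aligned}F(\phi)&\le F(w)+g^{\mathsf T}(\phi-w),\\F(\phi)&=F(y)+g^{\mathsf T}(\phi-y)-D,\\F(\phi)&\le g^{\mathsf T}(\phi-w^o)-\tfrac\nu2\|\phi-w^o\|^2.\end{aligned}$$

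Relation (8a) is equivalent to $(1+p)\phi=(1-\rho)w+(p-\rho)y+2\rho z'$. Adding the three lines with weights $1-\rho$, $p-\rho$ and $2\rho$ therefore yields

$$(1+p)F(\phi)\le(1-\rho)F(w)+(p-\rho)\big(F(y)-D\big)+2\rho\,g^{\mathsf T}(z'-w^o)-\rho\nu\|\phi-w^o\|^2.\tag{24}$$

By (8b) and (8c), we have $w^+=\phi-\mu pg+\xi$, where

$$\xi\triangleq-\frac\mu N\sum_{k=1}^N(\Gamma_k-pI)\big(\nabla J_k(\phi)-\nabla J_k(y)\big).$$

The entries of $\xi$ are independent and have mean zero. Every convex function $f$ with $\delta$-Lipschitz gradient satisfies [11, Thm. 2.1.5]

$$\|\nabla f(\phi)-\nabla f(y)\|^2\le2\delta\big[f(y)-f(\phi)-\nabla f(\phi)^{\mathsf T}(y-\phi)\big].$$

Applying this to each $J_k$ gives

$$\mathbb E\|\xi\|^2=\frac{\mu^2p(1-p)}{N^2}\sum_{k=1}^N\|\nabla J_k(\phi)-\nabla J_k(y)\|^2\le\frac{2\mu^2p\delta}ND.$$

By (7), $\mu p\delta\le1$ and $\mu^2L\delta/N\le1/2$. Lemma 1 now gives

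$$\mathbb EF(w^+)\le F(\phi-\mu pg)+\frac{\mu^2pL\delta}ND\le F(\phi)-\frac{\mu p}2\|g\|^2+\frac p2D.\tag{25}$$

From (8d) and the convexity of $\|\cdot\|^2$, we also have

$$\mathbb EF(y^+)=(1-p)F(y)+pF(\phi),\tag{26}$$

$$\nu\,\mathbb E\|z^+-w^o\|^2\le(1-\rho)\nu\|z-w^o\|^2+\rho\nu\|\phi-w^o\|^2-2\rho\,g^{\mathsf T}(z'-w^o)+\frac{ps^2}\nu\|g\|^2.\tag{27}$$

Adding (25)–(27) and substituting (24), we obtain

$$\mathbb EV^+\le(1-\rho)V+p\Big(\frac{s^2}\nu-\frac\mu2\Big)\|g\|^2+\Big(\rho-\frac p2\Big)D\le(1-\rho)V,$$

where the last step uses (7). Initially $V\le2\delta\|w^o\|^2$. This proves (9).

Take $t=\lceil\rho^{-1}\ln(8\kappa/\varepsilon^2)\rceil$. By Markov's inequality, $z_t$ violates (5) with probability at most $1/4$.

A collection lasts more than $i$ iterations with probability at most $\min\{1,NMe^{-pi}\}$. Its mean length is therefore at most $(2+\ln NM)/p$. The expected number of collections is $1+pt\le2pt$, so the expected total number of iterations is at most $t(5+2\ln NM)$. Stopping at four times this number adds at most $1/4$ to the failure probability. Finally,

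$$\frac1\rho\le\frac1p\Big[2+\sqrt{2p\kappa}+\sqrt2\Big(\frac{2L\delta}{N\nu^2}\Big)^{1/4}\Big],$$

which gives (10). □

## Appendix C: Proof of Theorem 3

*Cases a) and b).* Let $f=J_1$ in case a) and $f=J$ in case b). In both cases $f$ is minimized at $w^o$, and one iteration provides $\Gamma\nabla f(w)$. Run $w^+=w-\mu\Gamma\nabla f(w)$ from $0$, with $\mu=1/(p\delta+L)$. By Lemma 1,

$$\mathbb Ef(w^+)\le f(w)-\mu p\Big(1-\frac{\mu(p\delta+L)}2\Big)\|\nabla f(w)\|^2=f(w)-\frac{\mu p}2\|\nabla f(w)\|^2.$$

Strong convexity then gives $\mathbb E\|w_t-w^o\|^2\le\kappa(1-\mu p\nu)^t\|w^o\|^2$. Since $1/(\mu p\nu)=\kappa+L/(p\nu)$, the claim follows from Markov's inequality.

*Case c).* Let $H_k$ be the Hessian of $J_k$, and let $H$ be the average of these matrices. Take $\mu=1/(p\delta+12L)$ and proceed in cycles, starting from $w=0$. At the start of a cycle, set $y=w$ and collect the gradients there. Then repeat (8b)–(8c), with $\phi=w$, for $\lceil2/(\mu p\nu)\rceil$ steps.

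Let $X$ and $Y$ be the second-moment matrices of $w-w^o$ and $y-w^o$. One step gives

$$X^+=(I-\mu pH)X(I-\mu pH)+\frac{\mu^2p(1-p)}{N^2}\sum_{k=1}^N\mathrm{diag}\Big\{H_k\,\mathbb E\big[(w-y)(w-y)^{\mathsf T}\big]H_k\Big\}.\tag{28}$$

Suppose that $Y\le\beta H^{-1}$ and $X\le\alpha H^{-1}$, with $\alpha\ge\beta/2$. Then

$$\mathbb E\big[(w-y)(w-y)^{\mathsf T}\big]\le2X+2Y\le6\alpha H^{-1}.$$

Since $H_k\le NH$, we have $H_kH^{-1}H_k\le NH_k$. The second term of (28) is thus at most $6\alpha\mu^2pL\,I\le\frac12\alpha\mu p\,I$. Since $\mu p\delta\le1$, the first term is at most $\alpha(H^{-1}-\mu pI)$. Using $I\ge\nu H^{-1}$, we conclude that

$$X^+\le\alpha\Big(1-\frac{\mu p\nu}2\Big)H^{-1}.$$

A cycle that starts with $X=Y\le\beta H^{-1}$ therefore has, after $t$ steps,

$$X\le\max\Big\{\frac12,\Big(1-\frac{\mu p\nu}2\Big)^t\Big\}\,\beta H^{-1}.$$

So each cycle halves $\beta$.

Initially we may take $\beta=\delta\|w^o\|^2$, and $X\le\beta H^{-1}$ implies $\mathbb E\|w-w^o\|^2\le\beta M/\nu$. After $\lceil\log_2(4\kappa M/\varepsilon^2)\rceil$ cycles, (5) fails with probability at most $1/4$. Each cycle has expected length $O\big(\kappa+L/(p\nu)+p^{-1}\ln(2NM)\big)$. Stopping at four times the resulting bound on the expected total length completes the proof. □

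## References

[1] C. Wang, Y. Zhang, B. Ying, and A. H. Sayed, "Coordinate-descent diffusion learning by networked agents," arXiv:1607.01838, 2016.

[2] Yu. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, vol. 22, 2012.

[3] P. Richtárik and M. Takáč, "Parallel coordinate descent methods for big data optimization," *Math. Program.*, vol. 156, 2016.

[4] K. Mishchenko, F. Hanzely, and P. Richtárik, "99% of distributed optimization is a waste of time: The issue and how to fix it," arXiv:1901.09437, 2019.

[5] Z. Li, D. Kovalev, X. Qian, and P. Richtárik, "Acceleration for compressed gradient descent in distributed and federated optimization," in *Proc. ICML*, 2020.

[6] Y. He, X. Huang, and K. Yuan, "Unbiased compression saves communication in distributed optimization: When and how much?" in *Proc. NeurIPS*, 2023.

[7] M. Safaryan, F. Hanzely, and P. Richtárik, "Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization," arXiv:2102.07245, 2021.

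[8] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NIPS*, 2013.

[9] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," in *Proc. STOC*, 2017.

[10] D. Kovalev, S. Horváth, and P. Richtárik, "Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop," in *Proc. ALT*, 2020.

[11] Yu. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NIPS*, 2015.

[13] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NIPS*, 2016.

[14] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, 1994.

[15] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," in *Proc. NeurIPS*, 2019.

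[16] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.
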